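\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\sd}{\operatorname{sd}}

\begin{document}

\title{\bf Exact Penalization for a Robust Leader\\ in Stackelberg Games with Bounded Drift Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Zhang and Zhu studied a leader who guards against the worst $\e$-Nash equilibrium of her followers, in a diffusion model with drift controls and bounded coefficients. Assuming that $\e$-equilibria always exist, they showed that the limit of her values $V_\e$, as $\e\to0$, is also a limit of unconstrained penalized problems. We prove an identity at fixed tolerance in the same model. For every $\e$ above the threshold at which $\e$-equilibria appear, which is zero under their hypothesis, $V_\e$ is the value of one unconstrained problem with an explicit finite penalty weight. In this range $V_\e$ is convex in $\e$ and locally Lipschitz in the payoffs. Their theorem follows with two-sided bounds. For compact action sets, we identify the limit value with the leader's guarantee against exact equilibria with public randomization, and we show that it can be strictly below her guarantee against ordinary equilibria. Suppose in addition that the coefficients are Markovian and Lipschitz, that only one follower affects the drift, and that his running payoff does not involve the other followers. Then these values are given by a family of Isaacs equations with one additional state variable.
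\end{abstract}

\noindent{\bf Keywords.} Stackelberg games, approximate Nash equilibrium, exact penalization, public randomization, Isaacs equation, principal-agent problems

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 91A65, 91A15, 91B43, 49N15, 49L25

\section{Introduction}

A leader, Player $0$, commits to a control $\alpha^0$, and $n\ge1$ followers answer with a profile $\alpha=(\alpha^1,\dots,\alpha^n)$. Write $\hat\alpha:=(\alpha^0,\alpha)$, and let $J_i(\hat\alpha)$ be the utility of Player $i$. The regret of follower $i$ is
\begin{equation}\label{regret}
R_i(\hat\alpha):=\bar J_i(\hat\alpha)-J_i(\hat\alpha),\qquad\text{where}\quad
\bar J_i(\hat\alpha):=\sup_{\tilde\alpha^i}J_i(\alpha^0,\alpha^{-i},\tilde\alpha^i),
\end{equation}
and $\mathcal E_\e(\alpha^0):=\{\alpha:\max_iR_i(\hat\alpha)\le\e\}$ is the set of $\e$-equilibria. A robust leader judges $\alpha^0$ by the worst element of this set. With $\inf\emptyset:=\infty$, her values are
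\begin{equation}\label{values}
v_\e(\alpha^0):=\inf_{\alpha\in\mathcal E_\e(\alpha^0)}J_0(\hat\alpha),\qquad
V_\e:=\sup_{\alpha^0}v_\e(\alpha^0)\quad(\e>0),\qquad V_0:=\lim_{\e\downarrow0}V_\e.
\end{equation}
For bounded utilities, $V_\e$ is finite above the threshold
\[
\e_*:=\sup_{\alpha^0}\inf_\alpha\max_iR_i(\hat\alpha)
\]
and infinite below it. The condition $\e_*=0$ says that $\mathcal E_\e(\alpha^0)\ne\emptyset$ for all $\alpha^0$ and all $\e>0$.

Li-Zhang-Zhu \cite{LZZ} studied \eqref{values} for a diffusion with closed loop drift controls and bounded coefficients. Their main result, \cite[Theorem 2.4]{LZZ}, removes the equilibrium constraint in the limit: if $\e_*=0$, then
\begin{equation}\label{LZZ}
V^\lambda:=\sup_{\alpha^0}\inf_{\alpha,y,\beta}\big[J_0(\hat\alpha)+\lambda I(\hat\alpha,y,\beta)\big]\ \uparrow\ V_0\qquad\text{as }\lambda\uparrow\infty.
\end{equation}
Here $y$ and $\beta$ are the initial values and the integrands of the followers' BSDEs, run forward in time. The penalty $I$, which comes from Feinstein-Rudloff-Zhang \cite{FRZ}, is recalled in \eqref{I}. The statement \eqref{LZZ} has no error bound and, as its authors point out, it does not apply to $V_\e$. It also leaves open whether $V_0$ is a worst case over some set of exact equilibria.

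Our main result, Theorem \ref{main}, is an exact version of \eqref{LZZ} at fixed tolerance. We keep drift controls and bounded coefficients, and allow the coefficients to be path dependent and only measurable in $(t,\omega)$. We introduce penalties $\hat I_i$, built from the same forward processes as $I$, and prove that for $\e>\e_*$,
\begin{equation}\label{intro-exact}
V_\e=\sup_{\alpha^0}\inf_{\alpha,\beta}\Big[J_0(\hat\alpha)+\lambda\max_i\big(\hat I_i(\hat\alpha,\beta)-\e\big)^+\Big]
\qquad\text{for every }\lambda\ge\frac{2C_0}{\e-\e_*},
\end{equation}
where $C_0$ bounds the utilities. The identity holds for each $\alpha^0$ separately, so the two problems have the same nearly optimal controls for the leader. We also prove a Lagrangian formula without duality gap. Two-sided bounds between $V^\lambda$ and $V_\e$ then give \eqref{LZZ} in quantitative form. When $\e_*=0$, the order $1/\e$ of the weight in \eqref{intro-exact} is sharp, whereas the convergence in \eqref{LZZ} can be arbitrarily slow.

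Two facts lead to \eqref{intro-exact}. First, penalizing the terminal error of a forward equation by its standard deviation, instead of its variance, reproduces the regret exactly. Second, the followers can draw a public lottery from a short initial piece of the state process, which a bounded drift can hardly bias. This convexifies the attainable utilities and regrets. Convexity of set values of control problems was observed by \.I\c seri-Zhang \cite{IZ}. The passage from convexity to multipliers and exact penalties is classical, see Aumann-Perles \cite{AP} and Bertsekas \cite{Ber}.

Our second result identifies the limit in \eqref{LZZ}. If the followers' action sets are compact, Theorem \ref{limit} gives
\[
V_0=\sup_{\alpha^0}\min\big\{J_0(\alpha^0,\alpha):\ \alpha\text{ is an exact equilibrium with public randomization}\big\}.
\]
Public signals were used to obtain equilibria by Harris-Reny-Robson \cite{HRR} in discrete time, and by Levy \cite{Levy} in continuous time with finitely many states. Our formulation uses martingale measures, and the proof draws on the representation and chattering ideas of El Karoui-M\'el\'eard \cite{EM} and M\'el\'eard \cite{Mel}. Qiao-Zhang \cite{QZ} describe limits of $\e$-equilibrium payoffs through approximate selectors of a continuous set valued Hamiltonian; we need no such continuity. The randomization cannot be omitted. In Example \ref{gap}, with smooth coefficients and compact action sets, $V_0$ is strictly smaller than
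\[
\underline V:=\sup_{\alpha^0}\inf_{\alpha\in\mathcal E_0(\alpha^0)}J_0(\hat\alpha).
\]
The gap in \cite[Example 7.2]{LZZ} is caused by noncompact action sets. Ours is caused by continuous time; compare Barelli-Duggan \cite{BD}, where atomless noise makes public signals redundant in discrete time.

Our third result, Theorem \ref{pde}, concerns Markovian Lipschitz coefficients and compact action sets. For any $n$, it computes $v_\e(\alpha^0)$ from finite dimensional Isaacs equations when $\e>\e_*$ and $\alpha^0$ is a feedback control that preserves this regularity. Suppose further that the drift and the running payoff of follower $1$ do not involve the other followers, which is automatic if $n=1$. Then the theorem computes $V_0$ and $V_\e$, $\e>\e_*$, with a single additional state variable. The proof combines moving weights, as in Karnam-Ma-Zhang \cite{KMZ}, with a minimax argument in the spirit of Cardaliaguet-Souqui\`ere \cite{CS}. We do not obtain an equation for $V_\e$ in the general game, and we do not justify the heuristic equation on the Wasserstein space in \cite{LZZ}.

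Let us finally compare with Guo-Hu-Zhang \cite{GHZ}, the closest work at fixed tolerance. In their discrete time mean field model, the leader's value can jump as a function of $\e$ and of the data. It is suggested in \cite{LZZ} that stability is more likely to hold for $V_0$ than for $V_\e$. In the present model the reverse is true: $V_\e$ is stable for every $\e>\e_*$ (Corollary \ref{stable}), while $V_0$ is not (Example \ref{sharp}).

Section \ref{s2} contains the model and the main theorem. Section \ref{s3} treats public randomization, Section \ref{s4} the Isaacs equations, and Section \ref{s5} the principal-agent problem. The examples are collected in Section \ref{s6}.

\section{The Stackelberg game at a fixed tolerance}\label{s2}

Let $X=B$ be the canonical process on the $d$-dimensional Wiener space $(\Omega,\mathbb P)$ over $[0,T]$, with augmented filtration $\mathbb F$. Player $i$ uses progressively measurable controls with values in a separable metric space $A_i$. Put $A:=A_1\times\dots\times A_n$, and write $\hat a=(a_0,a)\in A_0\times A$. The data are a drift $b(t,\omega,\hat a)\in\R^d$ and payoffs $f_i(t,\omega,\hat a)$, $g_i(\omega)$, $i=0,\dots,n$. We usually omit $\omega$.

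\begin{assum}\label{A}
The functions $b,f_i$ are progressively measurable in $(t,\omega)$ for the natural filtration, and uniformly continuous in $\hat a$ for each $(t,\omega)$. The $g_i$ are Borel. All of them are bounded by a constant $L$.
\end{assum}

This is implied by \cite[Assumption 2.1]{LZZ}. Let $M^{\hat\alpha}$ be the stochastic exponential of $\int b(t,\hat\alpha_t)\cdot dB_t$, put $\E^{\hat\alpha}[\,\cdot\,]:=\E[M^{\hat\alpha}_T\,\cdot\,]$, and set
\[
J_i(\hat\alpha):=\E^{\hat\alpha}\Big[g_i+\int_0^Tf_i(t,\hat\alpha_t)\,dt\Big],\qquad C_0:=L(1+T),\qquad c_0:=(e^{L^2T}-1)^{1/2}.
\]
Thus $|J_i|\le C_0$ and $0\le R_i\le2C_0$. We write $\sd$ for the standard deviation under $\mathbb P$, and $\mathbb L^2$ for the square integrable progressive $\R^d$-valued processes. In this section, constants $C$ depend only on $L,T,n,d$.

For $z\in\R^d$, define
\[
F_i(t,\hat a,z):=f_i(t,\hat a)+b(t,\hat a)\cdot z,\qquad
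\bar F_i(t,\hat a,z):=\sup_{a_i'\in A_i}F_i(t,a_0,a^{-i},a_i',z),\qquad D_i:=\bar F_i-F_i,
\]
where $i\ge1$ in the last two expressions. We collect the utilities and the best response values in vectors of length $2n+1$:
\begin{gather*}
\Phi:=(J_0,\dots,J_n,\bar J_1,\dots,\bar J_n),\qquad \mathbf g:=(g_0,\dots,g_n,g_1,\dots,g_n),\\
G:=(F_0,\dots,F_n,\bar F_1,\dots,\bar F_n).
\end{gather*}
The $k$-th entry of $G(t,\hat a,z)$, $z\in\R^{(2n+1)\times d}$, is evaluated at the $k$-th row of $z$. It is continuous in $(\hat a,z)$, $L$-Lipschitz in that row, and bounded by $L$ at $z=0$. By standard BSDE theory \cite{EPQ}, $\Phi(\hat\alpha)=Y_0$, where
\begin{equation}\label{BSDE}
Y_t=\mathbf g+\int_t^TG(s,\hat\alpha_s,Z_s)\,ds-\int_t^TZ_s\,dB_s,\qquad\text{and}\quad \E\Big[\Big(\int_0^T|Z_t|^2dt\Big)^2\Big]\le C.
\end{equation}
Let $(\bar Y^i,\bar Z^i)$ denote the component with generator $\bar F_i$.

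For $y\in\R^n$ and $\beta\in(\mathbb L^2)^n$, the forward processes and the penalty of \cite{LZZ} are
\begin{equation}\label{I}
\begin{gathered}
\mathcal X^i_t:=-\int_0^t\bar F_i(s,\hat\alpha_s,\beta^i_s)\,ds+\int_0^t\beta^i_s\cdot dB_s,\\
I(\hat\alpha,y,\beta):=\sum_{i=1}^n\E\Big[\int_0^TD_i(t,\hat\alpha_t,\beta^i_t)^{3/2}dt+|g_i-y_i-\mathcal X^i_T|^2\Big].
\end{gathered}
\end{equation}
Our penalties are
\begin{equation}\label{Ihat}
\hat I_i(\hat\alpha,\beta):=\E[g_i-\mathcal X^i_T]+c_0\sd(g_i-\mathcal X^i_T)-J_i(\hat\alpha),\qquad i=1,\dots,n.
\end{equation}
Note that $\hat I_i$ involves only the component $\beta^i$ of $\beta$.

\begin{lem}\label{residual}
Let Assumption \ref{A} hold. For $y\in\R^{2n+1}$ and $\beta\in(\mathbb L^2)^{2n+1}$, put
\[
\rho:=\mathbf g-y+\int_0^TG(t,\hat\alpha_t,\beta_t)\,dt-\int_0^T\beta_t\,dB_t.
\]
Then $|\Phi_k(\hat\alpha)-y_k-\E\rho_k|\le c_0\sd(\rho_k)$ for each $k$. In particular, $|\Phi_k(\hat\alpha)-y_k|\le(1+c_0)\|\rho_k\|_2$.
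\end{lem}

\begin{proof}
Write $G_k(t,\hat\alpha_t,Z_t)-G_k(t,\hat\alpha_t,\beta_t)=\theta_t\cdot(Z^k_t-\beta^k_t)$ with $|\theta|\le L$. By \eqref{BSDE},
\[
\rho_k=\Phi_k(\hat\alpha)-y_k+\int_0^T(Z^k_t-\beta^k_t)\cdot(dB_t-\theta_t\,dt).
\]
Hence $\Phi_k(\hat\alpha)-y_k=\E[M\rho_k]$, where $M$ is the Girsanov density of $\theta$. Since $\E M=1$ and $\E M^2\le e^{L^2T}$, the covariance of $M$ and $\rho_k$ is at most $c_0\sd(\rho_k)$ in absolute value.
\end{proof}

Part (ii) of the next lemma is a quantitative form of \cite[Proposition 2.3]{LZZ}; similar estimates appear in \cite{FRZ,QZ}.

\begin{lem}\label{penalties}
Let Assumption \ref{A} hold, and put $R:=\max_iR_i(\hat\alpha)$.

\noindent(i) $R_i(\hat\alpha)=\min_\beta\hat I_i(\hat\alpha,\beta)$, and $R_i(\hat\alpha)=\E^{\hat\alpha}\int_0^TD_i(t,\hat\alpha_t,\bar Z^i_t)\,dt$.

\noindent(ii) $C^{-1}R^2\le\inf_{y,\beta}I(\hat\alpha,y,\beta)\le C\sqrt R$.
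\end{lem}

\begin{proof}
(i) Lemma \ref{residual} with $y=0$ gives $\hat I_i\ge R_i$. For $\beta^i=\bar Z^i$, the variable $g_i-\mathcal X^i_T$ is the constant $\bar J_i$, and equality holds. Next, for any $(y,\beta)$ and $\rho_i:=g_i-y_i-\mathcal X^i_T$, Girsanov's theorem gives
\begin{equation}\label{Jrep}
J_i(\hat\alpha)=y_i+\E^{\hat\alpha}\Big[\rho_i-\int_0^TD_i(t,\hat\alpha_t,\beta^i_t)\,dt\Big].
\end{equation}
The choice $(y_i,\beta^i)=(\bar J_i,\bar Z^i)$ makes $\rho_i=0$ and yields the second formula.

(ii) Lemma \ref{residual}, \eqref{Jrep} and H\"older's inequality give $R\le C(I^{1/2}+I^{2/3})$. As $R\le2C_0$, we get $R\le CI^{1/2}$. For the upper bound take $(y_i,\beta^i)=(\bar J_i,\bar Z^i)$. Since $0\le D_i\le2L(1+|\bar Z^i|)$, part (i) and \eqref{BSDE} imply
\[
\E\int_0^TD_i^{3/2}dt\le\Big(\E\Big[M^{\hat\alpha}_T\int_0^TD_i\,dt\Big]\Big)^{1/2}\Big(\E\Big[(M^{\hat\alpha}_T)^{-1}\int_0^TD_i^2\,dt\Big]\Big)^{1/2}\le C\sqrt{R_i}.\qedhere
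\]
\end{proof}

Let $K(\alpha^0)\subset\R^{2n+1}$ be the closure of the set of vectors $\Phi(\alpha^0,\alpha)$, where $\alpha$ ranges over all profiles.

\begin{prop}\label{convex}
Under Assumption \ref{A}, $K(\alpha^0)$ is compact and convex.
\end{prop}

\begin{proof}
The set is closed and bounded. Take $\vartheta\in(0,1)$ and two profiles $\alpha,\alpha'$, with solutions $Y,Y'$ of \eqref{BSDE}. For small $\delta>0$ choose $E_\delta\in\mathcal F_\delta$ of probability $\vartheta$. Let $\alpha^\delta$ equal $\alpha'$ on $(\delta,T]\times E_\delta^c$, and $\alpha$ elsewhere. By uniqueness for \eqref{BSDE}, its solution satisfies $Y^\delta_\delta=\mathbf 1_{E_\delta}Y_\delta+\mathbf 1_{E_\delta^c}Y'_\delta$. The bound in \eqref{BSDE} gives $|Y^\delta_0-\E Y^\delta_\delta|\le C\sqrt\delta$. Moreover, $Y_\delta\to Y_0$ and $Y'_\delta\to Y'_0$ in $L^2$. Therefore $\Phi(\alpha^0,\alpha^\delta)\to\vartheta Y_0+(1-\vartheta)Y'_0$.
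\end{proof}

For $\mu\in\R^n_+$, write $|\mu|:=\sum_i\mu_i$, and introduce the unconstrained problems
\begin{equation}\label{Lambda}
\Lambda(\mu,\alpha^0):=\inf_{\alpha,\beta}\Big[J_0(\hat\alpha)+\sum_{i=1}^n\mu_i\hat I_i(\hat\alpha,\beta)\Big],\qquad\Lambda(\mu):=\sup_{\alpha^0}\Lambda(\mu,\alpha^0).
\end{equation}

\begin{thm}\label{main}
Let Assumption \ref{A} hold. For $\e>\e_*$, put $\lambda_\e:=2C_0/(\e-\e_*)$.

\noindent(i) For every $\e>\e_*$ and every $\alpha^0$,
\begin{equation}\label{duality}
v_\e(\alpha^0)=\max_{\mu\in\R^n_+}\big[\Lambda(\mu,\alpha^0)-\e|\mu|\big],\qquad
V_\e=\max_{\mu\in\R^n_+}\big[\Lambda(\mu)-\e|\mu|\big].
\end{equation}
Both maxima are attained in $\{|\mu|\le\lambda_\e\}$.

\noindent(ii) For every $\e>\e_*$, $\lambda\ge\lambda_\e$ and $\alpha^0$,
\[
v_\e(\alpha^0)=\inf_{\alpha,\beta}\Big[J_0(\hat\alpha)+\lambda\max_i\big(\hat I_i(\hat\alpha,\beta)-\e\big)^+\Big].
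\]
In particular, \eqref{intro-exact} holds.

\noindent(iii) For all $\e,\lambda>0$, the value $V^\lambda$ in \eqref{LZZ} satisfies
\begin{equation}\label{sandwich}
\min\big\{V_\e,\ C^{-1}\lambda\e^2-C_0\big\}\le V^\lambda\le V_\e+C\lambda\sqrt\e.
\end{equation}
Moreover, $V_0=\sup_\mu\Lambda(\mu)=\lim_{\lambda\to\infty}V^\lambda$. This value is finite if and only if $\e_*=0$.
\end{thm}

\begin{proof}
By Lemma \ref{penalties} (i), the minimization over $\beta$ replaces each $\hat I_i$ with $R_i$, both in \eqref{Lambda} and in (ii).

{\bf Step 1.} Fix $\alpha^0$. Let $\tilde K$ be the closure of the set of vectors $(J_0,R_1,\dots,R_n)(\alpha^0,\alpha)$. It is a linear image of $K(\alpha^0)$, hence compact and convex. For $\e\ge0$, put
\begin{equation}\label{vtilde}
\tilde v_\e(\alpha^0):=\min\{p:(p,r)\in\tilde K,\ \max_ir_i\le\e\}\in(-\infty,\infty].
\end{equation}
We use the minimax theorem \cite{Sion}: infimum and supremum commute for a function which is affine and continuous in each variable on a product of two convex sets, one of them compact. It gives
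\begin{equation}\label{minimax}
\tilde v_\e(\alpha^0)=\min_{(p,r)\in\tilde K}\sup_{\mu\in\R^n_+}\big[p+\mu\cdot r-\e|\mu|\big]=\sup_{\mu\in\R^n_+}\big[\Lambda(\mu,\alpha^0)-\e|\mu|\big].
\end{equation}
By the definition of $\tilde K$, we have $\tilde v_\e\le v_\e\le\tilde v_{\e'}$ whenever $0\le\e'<\e$. The function $\e\mapsto\tilde v_\e$ is convex by \eqref{minimax} and finite on $(\e_*,\infty)$, hence continuous there. Thus $v_\e=\tilde v_\e$ for $\e>\e_*$. Also, \eqref{minimax} shows that $\tilde v_\e\uparrow\tilde v_0$ as $\e\downarrow0$, so $v_\e\uparrow\tilde v_0$. Taking the supremum over $\alpha^0$ and exchanging suprema, we obtain \eqref{duality} with suprema in place of maxima, as well as
\begin{equation}\label{V0}
V_0=\sup_{\alpha^0}\tilde v_0(\alpha^0)=\sup_\mu\Lambda(\mu).
\end{equation}

{\bf Step 2.} Let $\e>\e_*$. The definition of $\e_*$ gives $\Lambda(\mu,\alpha^0)\le C_0+\e_*|\mu|$. For $|\mu|>\lambda_\e$, therefore,
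\[
\Lambda(\mu,\alpha^0)-\e|\mu|<-C_0\le\Lambda(0,\alpha^0).
\]
So both suprema can be restricted to $|\mu|\le\lambda_\e$. They are attained, because $\Lambda(\cdot,\alpha^0)$ is Lipschitz uniformly in $\alpha^0$. This proves (i).

Let $\mu$ be such a maximizer for $\alpha^0$, and let $\lambda\ge\lambda_\e$. For every profile $\alpha$,
\[
J_0+\lambda\max_i(R_i-\e)^+\ge J_0+\sum_i\mu_i(R_i-\e)\ge\Lambda(\mu,\alpha^0)-\e|\mu|=v_\e(\alpha^0).
\]
On $\mathcal E_\e(\alpha^0)$ the left side equals $J_0$. This proves (ii).

{\bf Step 3.} By Lemma \ref{penalties} (ii), the quantity $J_0+\lambda\inf_{y,\beta}I$ lies between $J_0$ and $J_0+C\lambda\sqrt\e$ on $\mathcal E_\e(\alpha^0)$. Outside this set it is at least $C^{-1}\lambda\e^2-C_0$. Taking $\inf_\alpha$ and $\sup_{\alpha^0}$ gives \eqref{sandwich}. The upper bound with $\e\to0$ yields $V^\lambda\le V_0$. The lower bound yields $\lim_\lambda V^\lambda\ge V_\e$ for every $\e$. Together with \eqref{V0}, this proves the identities in (iii). Finally, $|V_\e|\le C_0$ for $\e>\e_*$, and $V_\e=\infty$ for $0<\e<\e_*$.
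\end{proof}

\begin{cor}\label{stable}
Let Assumption \ref{A} hold. Then $\e\mapsto V_\e$ is convex on $(\e_*,\infty)$. Let $J'_0,\dots,J'_n$ be any functionals of the same controls with $|J'_i-J_i|\le\Delta<(\e-\e_*)/2$, and let $V'_\e$ be the corresponding value. Then
\[
|V'_\e-V_\e|\le\Big(1+\frac{4C_0}{\e-\e_*}\Big)\Delta.
\]
Both statements also hold for $v_\e(\alpha^0)$, for each $\alpha^0$.
\end{cor}

\begin{proof}
Convexity follows from \eqref{duality}. The regrets in the two games differ by at most $2\Delta$, so
\[
V_{\e+2\Delta}-\Delta\le V'_\e\le V_{\e-2\Delta}+\Delta.
\]
For $\e_*<\e'<\e-2\Delta$, convexity gives
\[
V_\e-V_{\e+2\Delta}\le V_{\e-2\Delta}-V_\e\le2\Delta\,\frac{V_{\e'}-V_\e}{\e-\e'}\le\frac{4C_0\Delta}{\e-\e'}.
\]
Let $\e'\downarrow\e_*$. The argument for $v_\e(\alpha^0)$ is the same.
\end{proof}

\begin{rem}
(i) If the second game satisfies Assumption \ref{A} with coefficients uniformly within $\delta$ of $(b,f,g)$, then BSDE stability allows $\Delta=C\delta$. For small $\delta$, a control which is nearly optimal in the misspecified model is thus nearly optimal in the true one, at the same tolerance $\e>\e_*$.

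(ii) If $\e_*=0$, then \eqref{sandwich} gives $V_{C/\sqrt\lambda}\le V^\lambda\le V_{\lambda^{-4}}+C/\lambda$. So \eqref{LZZ} has a polynomial rate in $1/\lambda$ if and only if $V_\e\to V_0$ has a polynomial rate in $\e$.
\end{rem}

\section{The limit value and exact equilibria}\label{s3}

A sequence of approximate equilibria may use faster and faster lotteries, and it may oscillate in time. The following extension of the followers' game accounts for both effects. Fix $\alpha^0$, in a version which is a nonanticipative functional of the path, and substitute it into the coefficients. We write $G(t,\omega,a,z)$ for the resulting generator, and $\iint$ for an integral over $[0,T]\times[0,1]$.

\begin{defn}
A \emph{public set-up} is a probability space with a filtration $\mathbb G$ satisfying the usual conditions, and an $\R^d$-valued $\mathbb G$-white noise $W$ on $[0,T]\times[0,1]$. The state is the Brownian motion $X_t:=W([0,t]\times[0,1])$, and the leader plays $\alpha^0_t(X)$. A \emph{randomized control} of follower $i$ is an $A_i$-valued field $\alpha^i_t(u)$, measurable for the product of the predictable $\sigma$-field and the Borel $\sigma$-field of $[0,1]$. For a randomized profile $\alpha$, let $\E^\alpha$ be the expectation whose density is the stochastic exponential of $\iint b(t,X,\alpha_t(u))\cdot W(dt,du)$, and put
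\[
J_i(\alpha^0,\alpha):=\E^\alpha\Big[g_i(X)+\iint f_i(t,X,\alpha_t(u))\,du\,dt\Big].
\]
Define $\bar J_i$, $R_i$ and $\Phi$ as before, allowing all randomized deviations in the same set-up. We write $\alpha\in\mathcal E^{\rm pub}(\alpha^0)$ if $\alpha$ is a randomized profile, in some public set-up, whose regrets all vanish.
\end{defn}

The variable $u$ is a public signal renewed at each instant, and $\mathbb G$ may carry further public lotteries. A deviating follower sees both.

\begin{lem}\label{rep}
Let Assumption \ref{A} hold, and let $\alpha$ be a randomized profile. Then $y=\Phi(\alpha^0,\alpha)$ if and only if
\begin{equation}\label{weak}
\mathbf g(X)=y-\iint G(t,X,\alpha_t(u),Z_t(u))\,du\,dt+\iint Z_t(u)\,W(dt,du)+N
\end{equation}
for some square integrable predictable field $Z$, and some centered $N\in L^2(\mathcal G_T)$ which is orthogonal to all square integrable stochastic integrals against $W$.
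\end{lem}

\begin{proof}
The generator $\zeta\mapsto\int_0^1G(t,X,\alpha_t(u),\zeta(u))\,du$ is Lipschitz on $L^2([0,1])$. The usual contraction argument for BSDEs, with the Kunita-Watanabe decomposition in place of martingale representation as in \cite[Section 5]{EPQ}, gives a triple $(y,Z,N)$ satisfying \eqref{weak}. Here $y=\E Y_0$, and $N$ includes $Y_0-\E Y_0$.

It remains to show that \eqref{weak} forces $y=\Phi(\alpha^0,\alpha)$. For any randomized profile $\alpha'$, the density of $\E^{\alpha'}$ is $1$ plus a square integrable stochastic integral. Thus $\E^{\alpha'}N=0$. If the $k$-th entry of $\Phi$ belongs to Player $i$, Girsanov's theorem gives
\[
J_i(\alpha^0,\alpha')=y_k-\E^{\alpha'}\iint\big[G_k(t,X,\alpha,Z)-F_i(t,X,\alpha',Z^k)\big]\,du\,dt.
\]
If $G_k=F_i$, take $\alpha'=\alpha$ to get $y_k=J_i$. If $G_k=\bar F_i$, let $\alpha'$ range over the deviations of follower $i$. The bracket is then nonnegative. It can be made uniformly small by a measurable choice from a countable dense subset of $A_i$. Hence $y_k=\bar J_i$.
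\end{proof}

\begin{prop}\label{approx}
Under Assumption \ref{A}, $\Phi(\alpha^0,\alpha)\in K(\alpha^0)$ for every randomized profile $\alpha$.
\end{prop}

\begin{proof}
Let $(y,Z,N)$ satisfy \eqref{weak}, and fix $\eta>0$.

{\bf Step 1.} We reduce \eqref{weak} to finitely many random variables. Consider dyadic grids $t_l=lT/p$, $0\le l\le p$, and partitions of $[0,1]$ into $p'$ equal dyadic intervals $U_r$. Call a field elementary if it takes finitely many values and equals a $\mathcal G_{t_l}$-measurable pair $(a_{lr},z_{lr})$ on each cell $(t_l,t_{l+1}]\times U_r$. Such fields approximate $\alpha$ in measure and $Z$ in $L^2$. Since $G$ is continuous in $(a,z)$ with linear growth, we can fix one for which \eqref{weak} holds up to an error $\eta$ in $L^2$. Let $\mathcal Q$ be its finite set of values.

After refining the time grid, there are bounded Lipschitz functions $\mathbf g'$ and $G'_l(\cdot,e)$, $e\in\mathcal Q$, of $\mathbf x:=(X_{t_1},\dots,X_{t_p})$ such that
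\begin{equation}\label{cyl}
\|\mathbf g(X)-\mathbf g'(\mathbf x)\|_2+\sum_{e\in\mathcal Q}\Big\|\sum_{l<p}\int_{t_l}^{t_{l+1}}|G(t,X,e)-G'_l(\mathbf x,e)|\,dt\Big\|_2\le\eta.
\end{equation}
This estimate involves only the law of $X$, so it holds for $B$ too. Put
\begin{gather*}
h:=T/(pp'),\qquad\zeta_{lr}:=h^{-1/2}W((t_l,t_{l+1}]\times U_r),\\
N_t:=\E[N|\mathcal G_t],\qquad\nu_0:=N_0,\qquad\nu_l:=N_{t_l}-N_{t_{l-1}}.
\end{gather*}
Then $X_{t_l}=\sqrt h\sum_{l'<l}\sum_r\zeta_{l'r}$, and $\|\rho\|_2\le2\eta$, where
\begin{equation}\label{rho}
\rho:=\mathbf g'(\mathbf x)-y+\sum_{l<p}\sum_r\big[hG'_l(\mathbf x,a_{lr},z_{lr})-\sqrt h\,z_{lr}\zeta_{lr}\big]-\sum_{l\le p}\nu_l.
\end{equation}
Thus $\rho$ is a function of the sequence
\begin{equation}\label{seq}
\sigma_0,\ \zeta_0,\ \sigma_1,\ \zeta_1,\ \dots,\ \zeta_{p-1},\ \sigma_p,
\end{equation}
where $\zeta_l:=(\zeta_{lr})_r$, $\sigma_l:=(\nu_l,(a_{lr},z_{lr})_r)$ for $l<p$, and $\sigma_p:=\nu_p$.

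Each $\zeta_l$ is standard Gaussian and independent of the preceding terms. Each $\nu_l$ has conditional mean zero given the terms preceding $\sigma_l$. This is clear for $l=0$. For $l\ge1$, let $\chi$ be bounded and $\mathcal G_{t_{l-1}}$-measurable, and let $\varphi$ be bounded and Borel. Then $\chi\varphi(\zeta_{l-1})=\chi\E\varphi(\zeta_{l-1})+S$, where $S$ is a stochastic integral against $W$ over $(t_{l-1},t_l]$. Hence $\E[\chi\varphi(\zeta_{l-1})\nu_l]=\E[SN]=0$, as claimed.

{\bf Step 2.} We reproduce \eqref{seq} on the Wiener space. For small $\delta>0$, divide $[0,T]$ into consecutive intervals
\[
S_0,\ T_{01},\dots,T_{0p'},\ S_1,\ T_{11},\dots,T_{1p'},\ \dots,\ S_p,
\]
with $|S_l|=\delta$ and $|T_{lr}|=h_\delta:=(T-(p+1)\delta)/(pp')$. Let $\sqrt{h_\delta}\,\tilde\zeta_{lr}$ be the increment of $B$ over $T_{lr}$. Recursively, use the increment of $B$ over $S_l$ to sample $\tilde\sigma_l$ from the conditional law of $\sigma_l$ given the preceding terms. The new sequence has the law of \eqref{seq}. Therefore its version $\tilde\rho$ of \eqref{rho} satisfies $\|\tilde\rho\|_2\le2\eta$.

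By Step 1, $\E[\tilde\nu_l|\mathcal F_{\inf S_l}]=0$. Martingale representation thus defines a process $\beta$ on $S_l$ with
\[
\tilde\nu_l=\int_{S_l}\beta_t\,dB_t,\qquad\E\int_{S_l}|\beta_t|^2dt=\E|\nu_l|^2.
\]
Let $\tilde\alpha$ be constant on each $S_l$, and set $(\tilde\alpha,\beta):=(\tilde a_{lr},\tilde z_{lr})$ on $T_{lr}$. These processes are $\mathbb F$-progressive.

Let $\rho^\delta$ be the residual of Lemma \ref{residual} for $(\alpha^0,\tilde\alpha,y,\beta)$. We compare it with $\tilde\rho$. The integral of $G$ over $S_l$ has $L^2$-norm at most $C(\delta+\sqrt\delta\,\|\nu_l\|_2)$. By \eqref{cyl}, replacing $\mathbf g$ with $\mathbf g'$, and $G$ with $G'$ on the remaining intervals, costs at most $\eta$. As $\delta\to0$, we have $h_\delta\to h$, the length of $T_{lr}\setminus(t_l,t_{l+1}]$ tends to zero, and
\[
B_{t_l}-\sqrt h\sum_{l'<l}\sum_r\tilde\zeta_{l'r}\to0\quad\text{in }L^2.
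\]
Since $\mathbf g'$ and $G'$ are bounded and Lipschitz, $\limsup_{\delta\to0}\|\rho^\delta-\tilde\rho\|_2\le\eta$. Lemma \ref{residual} now shows that the distance from $y$ to $K(\alpha^0)$ is at most $3(1+c_0)\eta$. Let $\eta\to0$.
\end{proof}

\begin{prop}\label{closed}
Let Assumption \ref{A} hold, and let $A$ be compact. Then every $y\in K(\alpha^0)$ equals $\Phi(\alpha^0,\alpha)$ for some randomized profile $\alpha$.
\end{prop}

\begin{proof}
Take ordinary profiles $\alpha^j$ with $y^j:=\Phi(\alpha^0,\alpha^j)\to y$, and let $Z^j$ be given by \eqref{BSDE}.

{\bf Step 1.} Put $E:=A\times\R^{(2n+1)\times d}$, with points $e=(a,z)$. Let $\mathcal D$ be a countable $\mathbb Q$-vector space of bounded continuous maps $E\to\R^d$. We require it to contain the rational constants and a uniformly dense subset of $C_0(E;\R^d)$. For $\varphi\in\mathcal D$, set
\[
Q^j(dt,de):=dt\,\delta_{(\alpha^j_t,Z^j_t)}(de),\qquad\mathcal M^j_t(\varphi):=\int_0^t\varphi(\alpha^j_s,Z^j_s)\cdot dB_s.
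\]
These objects are tight, since $\E\int|z|^2dQ^j\le C$ and each $\varphi$ is bounded. By Skorokhod's theorem, along a subsequence there are copies $(X^j,Q^j,\mathcal M^j)$ of $(B,Q^j,\mathcal M^j)$ which converge almost surely to a limit $(X,Q,\mathcal M)$. The time marginal of $Q$ is Lebesgue measure, and $\E\int|z|^2dQ\le C$. We claim that, in probability,
\[
\Theta^j:=\mathbf g(X^j)-y^j+\int G(t,X^j,e)\,dQ^j\ \longrightarrow\ \Theta:=\mathbf g(X)-y+\int G(t,X,e)\,dQ.
\]
All the $X^j$ have the Wiener law. By Lusin's theorem, $\Psi(X^j)\to\Psi(X)$ in probability for every Borel map $\Psi$ into a separable metric space. This handles $\mathbf g$. Multiply $G$ by a continuous compactly supported cutoff equal to $1$ on $\{|z|\le k\}$. This changes the integrals by at most $C/k$ in $L^1$. The truncated $G$ is a Borel map of the path into $L^1([0,T];C_0(E))$, so we may replace $X^j$ with $X$ in it. The integral of a fixed element of that space converges as $Q^j\to Q$, because continuous integrands are dense and the time marginal is fixed. This proves the claim.

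{\bf Step 2.} On the original space, $\Theta^j=\int_0^TZ^j\,dB$. So $\Theta^j$ is centered and bounded in $L^2$, while $\mathcal M^j(\varphi)$ is bounded in every $L^p$. Let $s<t$, write $\Delta\mathcal M:=\mathcal M_t-\mathcal M_s$, and let $\chi$ be a bounded continuous function of the restriction of $(Q,\mathcal M)$ to $[0,s]$. It\^o's isometry and uniform integrability give, in the limit, $\E\Theta=0$, $\E[\chi\,\Delta\mathcal M(\varphi)]=0$, and
\begin{align*}
\E[\chi\,\Delta\mathcal M(\varphi)\,\Delta\mathcal M(\psi)]&=\E\Big[\chi\int_{(s,t]\times E}\varphi\cdot\psi\,dQ\Big],\\
\E[\chi\,\Theta\,\Delta\mathcal M(\varphi)]&=\E\Big[\chi\int_{(s,t]\times E}z\varphi\,dQ\Big].
\end{align*}
Let $\mathbb G$ be the usual augmentation of the filtration of $(Q,\mathcal M)$. Then the $\mathcal M(\varphi)$ are continuous $\mathbb G$-martingales with brackets $\int\varphi\cdot\psi\,dQ$, and $Q=dt\,q_t(de)$ for a predictable kernel $q$. By density and isometry, $\mathcal M(\varphi)$ extends to all predictable $\varphi$ with $\E\int|\varphi|^2dQ<\infty$, and $\E[\Theta\mathcal M_T(\varphi)]=\E\int z\varphi\,dQ$. Define $\mathcal M_T(z)$ row by row. Then $N:=\Theta-\mathcal M_T(z)$ is centered and orthogonal to every $\mathcal M_T(\varphi)$.

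{\bf Step 3.} We represent $\mathcal M$ by a white noise, following \cite{EM}. Choose a predictable field $e_t(u)=(\alpha_t(u),Z_t(u))$ which maps Lebesgue measure on $[0,1]$ to $q_t$. Then $\iota_t\varphi:=\varphi\circ e_t$ is an isometry from $L^2(q_t;\R^d)$ into $L^2([0,1];\R^d)$. Its adjoint is conditional expectation given $e_t$, and has a predictable version by the Radon-Nikodym theorem with parameters. Enlarge the space and the filtration by an independent white noise $W'$, and define, as processes,
\[
\iint h\cdot dW:=\mathcal M(\iota^*h)+\iint(h-\iota\iota^*h)\cdot dW'.
\]
The right side is linear in $h$, and its bracket has density
\[
\|\iota_t^*h_t\|^2+\|h_t-\iota_t\iota_t^*h_t\|^2=\|h_t\|^2.
\]
By L\'evy's theorem, $W$ is a white noise. Constant $h$ gives $W([0,t]\times[0,1])=X_t$. Taking for $h$ the rows of $Z=\iota z$ gives $\iint Z\,dW=\mathcal M_T(z)$. By independence, $N$ is orthogonal to the integrals against $W'$, and hence to those against $W$. The definition of $\Theta$ is now \eqref{weak}, and Lemma \ref{rep} completes the proof.
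\end{proof}

\begin{thm}\label{limit}
Let Assumption \ref{A} hold, and let $A_1,\dots,A_n$ be compact. Then, with $\min\emptyset:=\infty$,
\[
\lim_{\lambda\to\infty}V^\lambda=V_0=\sup_{\alpha^0}\ \min_{\alpha\in\mathcal E^{\rm pub}(\alpha^0)}J_0(\alpha^0,\alpha).
\]
Moreover, $\e_*=0$ if and only if $\mathcal E^{\rm pub}(\alpha^0)\ne\emptyset$ for every $\alpha^0$.
\end{thm}

\begin{proof}
By Propositions \ref{approx} and \ref{closed}, $K(\alpha^0)$ is exactly the set of vectors $\Phi$ of randomized profiles. Its points with zero regrets are those of $\mathcal E^{\rm pub}(\alpha^0)$. So the minimum above equals $\tilde v_0(\alpha^0)$ of \eqref{vtilde}, and the identities follow from \eqref{V0} and Theorem \ref{main} (iii). By compactness, $K(\alpha^0)$ has a point with zero regrets if and only if $\inf_\alpha\max_iR_i(\alpha^0,\alpha)=0$.
\end{proof}

\section{A time consistent formulation}\label{s4}

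Theorem \ref{main} reduces the leader's problem to optimizing weighted sums of BSDE values. We now show that such sums satisfy dynamic programming once the weights move with the Girsanov densities. Call a function of $(t,x)\in[0,T]\times\R^d$ and of some actions \emph{regular} if it is bounded, uniformly continuous, and Lipschitz in $(t,x)$ uniformly in the actions.

\begin{assum}\label{M}
The sets $A_0,\dots,A_n$ are compact. The coefficients have the form $b(t,X_t,\hat a)$, $f_i(t,X_t,\hat a)$, $g_i(X_T)$, with $b,f_i,g_i$ regular.
\end{assum}

We first treat an auxiliary problem. Let $\Gamma,\Gamma_0,\dots,\Gamma_\kappa$ be compact metric spaces. For $k=0,\dots,\kappa$, let $\theta_k(t,x,c,c_k)\in\R^d$, $\ell_k(t,x,c,c_k)\in\R$ and $h_k(x)\in\R$ be regular, where $c\in\Gamma$ and $c_k\in\Gamma_k$. Extend $\theta_k$ and $\ell_k$ to probability measures $m_k\in\mathcal P(\Gamma_k)$ by integration.

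Given $(t,x)$, put $X_s:=x+B_s-B_t$, and let all controls be progressive for the filtration of this process. For a $\Gamma$-valued control $\gamma$, let $Y^k(t,x,\gamma)$ be the value at time $t$ of the BSDE with terminal condition $h_k(X_T)$ and generator
\[
\min_{c_k\in\Gamma_k}\big[\ell_k(s,X_s,\gamma_s,c_k)+\theta_k(s,X_s,\gamma_s,c_k)\cdot z\big].
\]
For $r\in\R^\kappa$, with $r_0:=0$, define
\begin{equation}\label{w}
\pi_k(r):=\frac{e^{r_k}}{\sum_{l=0}^\kappa e^{r_l}},\qquad w(t,x,r):=\sup_\gamma\sum_{k=0}^\kappa\pi_k(r)Y^k(t,x,\gamma).
\end{equation}
For $c\in\Gamma$ and $m=(m_0,\dots,m_\kappa)$, put $\bar\theta:=\sum_k\pi_k\theta_k$, $\bar\ell:=\sum_k\pi_k\ell_k$, $\delta_k:=\theta_k-\theta_0$, and
\begin{align*}
\mathcal L^{c,m}\varphi:={}&\frac12\Delta_x\varphi+\sum_{k\ge1}\delta_k\cdot\nabla_x\partial_{r_k}\varphi+\frac12\sum_{k,l\ge1}\delta_k\cdot\delta_l\,\partial_{r_kr_l}\varphi\\
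&+\bar\theta\cdot\nabla_x\varphi+\sum_{k\ge1}\delta_k\cdot\Big(\bar\theta-\frac{\theta_k+\theta_0}2\Big)\partial_{r_k}\varphi.
\end{align*}

\begin{prop}\label{isaacs}
The function $w$ is the unique bounded uniformly continuous viscosity solution on $[0,T]\times\R^{d+\kappa}$ of
\begin{equation}\label{HJI}
\partial_tw+\max_{c}\min_{m}\big[\mathcal L^{c,m}w+\bar\ell\,\big]=0,\qquad w(T,x,r)=\sum_k\pi_k(r)h_k(x).
\end{equation}
\end{prop}

\begin{proof}
{\bf Step 1.} Let $\mathcal K(t,x)\subset\R^{\kappa+1}$ be the closure of the set of vectors $Y(t,x,\gamma)$. It is compact and convex, by the proof of Proposition \ref{convex}. BSDE stability shows that $Y(t,x,\gamma)$ is bounded and Lipschitz in $x$, uniformly in $(t,\gamma)$. Hence $w$ is bounded and Lipschitz in $(x,r)$.

Fix $t<s$. Let $\Xi$ be the set of random vectors $\eta\in\mathcal K(s,X_s)$ which are measurable with respect to the path on $[t,s]$. It is convex, closed and bounded in $L^2$, hence weakly compact. As the part of $\gamma$ after $s$ varies, the time $s$ values of the BSDEs form a dense subset of $\Xi$. Indeed, they belong to $\Xi$ by conditioning on the path up to $s$. Conversely, given $\eta\in\Xi$, partition the range of $(X_s,\eta)$ into countably many small cells. In each cell choose a point $(x',y')$ with $y'\in\mathcal K(s,x')$, and continue with a control $\gamma'$ such that $Y(s,x',\gamma')$ is close to $y'$. The uniform Lipschitz bound shows that the result is close to $\eta$.

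For a control $m$ with values in $\prod_k\mathcal P(\Gamma_k)$, let $M^k$ be the stochastic exponential of $\int_t^\cdot\theta_k\cdot dB$ along $(\gamma,m_k)$. The flow property, the stability and the control representation of the BSDEs give
\begin{equation}\label{three}
w(t,x,r)=\sup_\gamma\sup_{\eta\in\Xi}\inf_m\sum_k\pi_k(r)\,\E\Big[M^k_s\eta_k+\int_t^sM^k_\tau\ell_k\,d\tau\Big].
\end{equation}

{\bf Step 2.} For fixed $\gamma$, the vectors $\big(M^k_s,\E\int_t^sM^k_\tau\ell_k\,d\tau\big)_k$ form a convex set as $m$ varies. Indeed, given $m,m'$ and $\vartheta\in(0,1)$, the control
\[
m''_k:=\frac{\vartheta M^km_k+(1-\vartheta)M'^km'_k}{\vartheta M^k+(1-\vartheta)M'^k}
\]
has density $\vartheta M^k+(1-\vartheta)M'^k$, and it mixes the running terms in the same proportions. The minimax theorem therefore allows us to exchange $\sup_\eta$ and $\inf_m$ in \eqref{three}. After the exchange, the supremum over $\eta$ is taken pointwise, by measurable selection.

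Put $\bar M:=\sum_k\pi_k(r)M^k$ and $r^k_\tau:=r_k+\log(M^k_\tau/M^0_\tau)$. Then $\pi_k(r)M^k_\tau=\bar M_\tau\pi_k(r_\tau)$. Writing $\bar\E:=\E[\bar M_s\,\cdot\,]$, we obtain the dynamic programming principle
\begin{equation}\label{DPP}
w(t,x,r)=\sup_\gamma\inf_m\bar\E\Big[w(s,X_s,r_s)+\int_t^s\bar\ell\,d\tau\Big].
\end{equation}

{\bf Step 3.} We have $d\bar M=\bar M\bar\theta\cdot dB$ and $dr^k=\delta_k\cdot dX-\frac12\delta_k\cdot(\theta_k+\theta_0)\,d\tau$. So under $\bar\E$ the process $(X,r)$ has generator $\mathcal L^{\gamma,m}$, whose coefficients are bounded. It follows from \eqref{DPP} that $w$ is $\frac12$-H\"older in time.

Let $\varphi$ be smooth, and bounded together with its derivatives. Let $H(c,m)$ be the value of $\partial_t\varphi+\mathcal L^{c,m}\varphi+\bar\ell$ at $(t,x,r)$. It\^o's formula gives, uniformly in the controls,
\[
\bar\E\Big[\varphi(s,X_s,r_s)+\int_t^s\bar\ell\,d\tau\Big]-\varphi(t,x,r)=\bar\E\int_t^sH(\gamma_\tau,m_\tau)\,d\tau+o(s-t).
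\]
The $\sup_\gamma\inf_m$ of the first term on the right equals $(s-t)\max_c\min_mH$. For the lower bound, take $\gamma$ constant. For the upper bound, take $m_\tau$ to be a Borel minimizer of $H(\gamma_\tau,\cdot)$. Combining this with \eqref{DPP}, for $\varphi$ touching $w$ from above or from below, gives the two viscosity inequalities.

Finally, we use the following uniqueness theorem \cite{FS,Ishii}. An Isaacs equation on the whole space with compact control sets has at most one bounded uniformly continuous viscosity solution, if its drift, volatility, running payoff and terminal datum are bounded, uniformly continuous, and Lipschitz in time and state uniformly in the controls. It applies to \eqref{HJI}, because $\pi$ is bounded and Lipschitz.
\end{proof}

\begin{thm}\label{pde}
Let Assumption \ref{M} hold.

\noindent(i) Let $\alpha^0_t=\mathfrak a(t,X_t)$, and suppose that the coefficients remain regular after $\mathfrak a$ is substituted for $a_0$. For $\mu\in(0,\infty)^n$, let $w^\mu$ solve \eqref{HJI} with $\kappa=n$, $c=a\in A$, $\Gamma_0$ a singleton, $c_i=a'_i\in A_i$, and
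\begin{align*}
&\theta_0=b(a),&&\ell_0=\textstyle\sum_{i\ge1}\mu_if_i(a)-f_0(a),&&h_0=\textstyle\sum_{i\ge1}\mu_ig_i-g_0,\\
&\theta_i=b(a^{-i},a'_i),&&\ell_i=-f_i(a^{-i},a'_i),&&h_i=-g_i.
\end{align*}
Then, for $\e>\e_*$,
\[
v_\e(\alpha^0)=\sup_{\mu\in(0,\infty)^n}\big[-(1+|\mu|)\,w^\mu(0,0,\log\mu_1,\dots,\log\mu_n)-\e|\mu|\big].
\]

\noindent(ii) Suppose that $b$ and $f_1$ do not depend on $a_2,\dots,a_n$. For $\mu\in(0,\infty)^n$, let $w^\mu$ solve \eqref{HJI} with $\kappa=1$, $c=(a_0,a'_1)\in A_0\times A_1$, $c_0=a\in A$, $\Gamma_1$ a singleton, and
\begin{align*}
&\theta_0=b(a_0,a_1),&&\ell_0=\big[f_0-\mu_1f_1+\textstyle\sum_{i\ge2}\mu_i(\bar f_i-f_i)\big](a_0,a),&&h_0=g_0-\mu_1g_1,\\
&\theta_1=b(a_0,a'_1),&&\ell_1=f_1(a_0,a'_1),&&h_1=g_1,
\end{align*}
where $\bar f_i:=\max_{a_i}f_i$. Then, for $\e>\e_*$ and also for $\e=0$,
\[
V_\e=\sup_{\mu\in(0,\infty)^n}\big[(1+\mu_1)\,w^\mu(0,0,\log\mu_1)-\e|\mu|\big].
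\]
\end{thm}

\begin{proof}
By continuity, the multipliers in Theorem \ref{main} can be restricted to $(0,\infty)^n$, with suprema in place of maxima.

(i) Here $Y^0=\sum_i\mu_iJ_i-J_0$ and $Y^i=-\bar J_i$, so $Y^0+\sum_i\mu_iY^i=-(J_0+\sum_i\mu_iR_i)$. By \eqref{w}, $\Lambda(\mu,\alpha^0)=-(1+|\mu|)w^\mu(0,0,\log\mu_1,\dots,\log\mu_n)$. Apply \eqref{duality}.

(ii) For $i\ge2$ we have $D_i=\bar f_i-f_i$. Lemma \ref{penalties} (i) then gives
\[
J_0(\hat\alpha)+\sum_i\mu_iR_i(\hat\alpha)=\mu_1\sup_{\tilde\alpha^1}J_1(\alpha^0,\tilde\alpha^1)+\E^{\hat\alpha}\Big[h_0(X_T)+\int_0^T\ell_0(t,X_t,\hat\alpha_t)\,dt\Big].
\]
The first term does not depend on $\alpha$, and the infimum of the second over $\alpha$ is $Y^0$. Hence
\[
\Lambda(\mu)=\sup_{\gamma=(\alpha^0,\tilde\alpha^1)}[Y^0+\mu_1Y^1](0,0,\gamma)=(1+\mu_1)w^\mu(0,0,\log\mu_1).
\]
Apply \eqref{duality} and \eqref{V0}.
\end{proof}

\begin{rem}
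In (ii) the leader still ranges over all path dependent controls, and the followers may have many equilibria. The structural condition holds whenever $n=1$. After adding a dummy follower, it also holds whenever the followers do not affect the drift. The additional state variable is a log-likelihood ratio between two hypotheses: follower $1$ responds optimally, or the followers minimize the leader's Lagrangian.
\end{rem}

\section{The principal-agent problem at a fixed tolerance}\label{s5}

In \cite[Section 4]{LZZ}, a contract $c=(\xi,\alpha^0)$ includes lump sum payments $\xi_i$. The terminal payoffs are $g_i(\xi_i)$ and $g_0(X_T-\sum_i\xi_i)$, for functions $g_i$ bounded by $L$. Given reservation utilities $\underline J_i$, let $v_\e(c)$ be the infimum of $J_0$ over the $\e$-equilibria which satisfy $J_i\ge\underline J_i-\e$ for all $i\ge1$.

\begin{thm}\label{PA}
Let Assumption \ref{A} hold for each contract, with the same $L$. Let $\mathcal C$ be a nonempty class of contracts for which the above constraints can be met at every $\e>0$. Then, for all $\e>0$ and $\lambda\ge2C_0/\e$,
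\[
\sup_{c\in\mathcal C}v_\e(c)=\sup_{c\in\mathcal C}\inf_{\alpha,\beta}\Big[J_0+\lambda\max_i\big(\max\{\hat I_i,\ \underline J_i-J_i\}-\e\big)^+\Big].
\]
\end{thm}

\begin{proof}
Fix $c\in\mathcal C$. The $2n$ constraint functions $R_i$ and $\underline J_i-J_i$ are affine in $\Phi$. By Proposition \ref{convex}, the closure of their joint range with $J_0$ is compact and convex. Steps 1 and 2 of the proof of Theorem \ref{main} did not use the sign of the constraint functions, so they apply with $2n$ multipliers. The feasibility assumption bounds the infimum of each Lagrangian by $C_0$, which corresponds to $\e_*=0$. We obtain the identity for each $c$, and take the supremum.
\end{proof}

The asymptotic result \cite[Theorem 4.3]{LZZ} assumes this feasibility for all contracts. Under that hypothesis, $\mathcal C$ can be taken to be the class of all contracts.

\section{Some examples}\label{s6}

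In all three examples the leader's action plays no role, $g_i=0$, and $\e_*=0$. The first shows that convexity is essentially the only restriction on the nonincreasing map $\e\mapsto V_\e$, and that \eqref{LZZ} has no general rate.

\begin{eg}
Let $T=n=1$, $A_1=[0,1]$, $b=0$, $f_1=-a_1$ and $f_0=\varphi(a_1)$, where $\varphi$ is continuous, convex and nonincreasing. Then $R_1=\E\int_0^1\alpha^1_t\,dt$, and Jensen's inequality gives $V_\e=\varphi(\e)$ for $\e\in[0,1]$. Moreover, for $\lambda\ge1$,
\[
V^\lambda=\min_{a\in[0,1]}\big[\varphi(a)+\lambda a^{3/2}\big]\le\varphi(\lambda^{-2})+\lambda^{-2}.
\]
Since $\varphi(0)-\varphi$ can be any concave modulus of continuity, $V_0-V^\lambda$ can tend to zero arbitrarily slowly.
\end{eg}

The second example shows that the order $1/\e$ in Theorem \ref{main} (ii) and in Corollary \ref{stable} cannot be improved.

\begin{eg}\label{sharp}
In the previous setting take $f_0=-a_1$ and $f_1=-ka_1$, with $k\in[0,1]$. Then $V_\e=-\min\{1,\e/k\}$. At $k=2\e<1$ we have $V_\e=-\frac12$ and $\partial_kV_\e=1/(4\e)$. The right side of \eqref{intro-exact} is then
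\[
\min_{s\in[0,1]}\big[-s+\lambda\e(2s-1)^+\big],
\]
which equals $-\frac12$ if and only if $\lambda\ge1/(2\e)$. Finally, $V_0=0$ for $k>0$ and $V_0=-1$ for $k=0$. So $V_0$ is discontinuous in the data.
\end{eg}

The last example shows that Theorem \ref{limit} fails without public randomization.

\begin{eg}\label{gap}
Let $d=1$, $n=4$, $A_i=[-1,1]$, and
\begin{gather*}
b=a_1+a_2,\qquad f_0=-a_3^2,\qquad f_1=a_3\cos x,\qquad f_2=a_3\sin x,\\
f_3=(a_1^2+a_2^2)(a_3-a_4)^2,\qquad f_4=-(a_3-a_4)^2.
\end{gather*}
Then $\alpha\equiv0$ is the only ordinary equilibrium, and $V_0=-T<0=\underline V$.
\end{eg}

\begin{proof}
No follower gains by deviating from $\alpha\equiv0$. Conversely, let $\alpha$ be an ordinary equilibrium. By Lemma \ref{penalties} (i), $D_i(t,\hat\alpha_t,\bar Z^i_t)=0$ almost everywhere, for each $i$. From $D_4=(a_3-a_4)^2$ we get $\alpha^3=\alpha^4$. When $a_3=a_4$ we have $D_3\ge a_1^2+a_2^2$, so $\alpha^1=\alpha^2=0$. For $i=1,2$ we have $D_i=|z|-a_iz$, so $\bar Z^1=\bar Z^2=0$. Consequently the complex valued process
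\[
\bar Y^1_t+\mathrm i\,\bar Y^2_t=\int_t^T\alpha^3_se^{\mathrm iB_s}ds
\]
is adapted and absolutely continuous. Let $U_t$ be its product with $e^{-\mathrm iB_t}$. By It\^o's formula,
\[
dU_t=-\big(\alpha^3_t+\tfrac12U_t\big)dt-\mathrm iU_t\,dB_t,\qquad\text{hence}\quad d\big(e^{t/2}\operatorname{Im}U_t\big)=-e^{t/2}\operatorname{Re}U_t\,dB_t.
\]
The bounded martingale $e^{t/2}\operatorname{Im}U_t$ vanishes at $T$, so it vanishes identically, and so does its integrand. Thus $U\equiv0$ and $\alpha^3=0$ almost everywhere. This proves uniqueness, and $\underline V=0$.

In a public set-up, take $\alpha^1=\alpha^2=0$ and $\alpha^3_t(u)=\alpha^4_t(u)=\operatorname{sign}(u-\frac12)$. The payoffs $f_1$ and $f_2$ integrate to zero in $u$, whatever followers $1$ and $2$ do. Follower $3$ receives zero under every deviation, and follower $4$ receives his maximal payoff. So this profile is an exact equilibrium, with $J_0=-T$. Since $J_0\ge-T$ always, Theorem \ref{limit} gives $V_0=-T$.
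\end{proof}

\end{document}
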